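\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Drift-Plus-Penalty Under Conditional Moment Bounds: A Five-Queue Counterexample and the Exact Threshold for Probability 1 Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift-plus-penalty algorithm has time average expected penalty within $O(1/V)$ of optimal whenever the problem is feasible and second moments are bounded. Neely proved the same bound with probability 1, assuming bounded conditional fourth moments and slack in every constraint. We determine how far these two assumptions can be relaxed together, for systems whose one-slot conditional means lie in a fixed compact convex set and whose penalties satisfy Neely's variance condition. The answer depends on the number $d$ of queues that have no slack. Bounded conditional second moments suffice when $d\leq4$. For $d=5$ they do not: we construct a system in which a zero-cost action is optimal, yet for every $V$ the $\limsup$ time average penalty takes the largest possible value with probability 1. The system has countably many actions and independent, non-identically distributed arrivals with constant mean and bounded variance. For each $d\geq5$ we find the exact moment threshold. In particular, a conditional bound on $\norm{y}^2\log^{\gamma}(e+\norm{y})$ for the net queue inputs $y$ guarantees the probability 1 bound if and only if $\gamma>1-4/d$.
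\end{abstract}

\section{Introduction}

Consider a controlled system with time slots $t\in\{0,1,2,\ldots\}$. On slot $t$ it incurs a penalty $p(t)$ and produces a vector $y(t)=(y_1(t),\ldots,y_K(t))$, which drives $K$ queues:
\begin{equation}\label{eq:queue}
Q_k(t+1)=\max[Q_k(t)+y_k(t),0].
\end{equation}
For an actual queue, $y_k(t)$ is arrivals minus offered service. For a virtual queue, it is the amount by which a constraint is exceeded. With bars denoting $\limsup$ time averages, the problem is:
\begin{eqnarray}
\mbox{Minimize:}&&\overline{p}\label{eq:p1}\\
\mbox{Subject to:}&&\overline{y}_k\leq0\quad\forall k\in\{1,\ldots,K\}.\label{eq:p2}
\end{eqnarray}
The drift-plus-penalty algorithm \cite{now,sno} fixes $V>0$ and acts on each slot to minimize the conditional mean of $Vp(t)+Q(t)\cdot y(t)$. Let $p^*$ be the optimal value. Feasibility and bounded second moments give:
\begin{equation}\label{eq:intro-e}
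\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\expect{p(\tau)}\leq p^*+O(1/V).
\end{equation}
Neely \cite{neely10} established the sample path counterpart:
\begin{equation}\label{eq:intro-as}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}p(\tau)\leq p^*+O(1/V)\quad(w.p.1).
\end{equation}
Besides a variance condition on the penalty, his theorem uses two hypotheses that (\ref{eq:intro-e}) does not need. The first is a bound on conditional fourth moments of queue changes. The second is a strictly negative drift at large backlogs, which comes from a Slater condition: all constraints can be met with slack.

One might expect that both hypotheses can be dropped, so that bounded conditional second moments give (\ref{eq:intro-as}). This paper shows that this is false, and locates the point at which it becomes false. Call a queue \emph{tight} if no feasible operating point gives its constraint any slack. Tight queues arise from critical loads and from equality constraints. We work with systems whose one-slot conditional means lie in a fixed compact convex set, and we keep the variance condition on the penalty. Our results are:
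\begin{itemize}
\item With five tight queues, bounded conditional second moments do not give (\ref{eq:intro-as}). In our example $p(t)\in\{0,1\}$ and $p^*=0$, while $\overline{p}=1$ with probability 1 for every $V$.
\item With at most four tight queues, and any finite number of other queues, bounded conditional second moments do give (\ref{eq:intro-as}).
\item With $d\geq5$ tight queues, a conditional bound on $\norm{y(t)}^2\psi(\norm{y(t)})$, for a non-decreasing $\psi\geq1$, guarantees (\ref{eq:intro-as}) if and only if $\sum_j\psi(2^j)^{-d/(d-4)}<\infty$.
\end{itemize}

Our moment bounds are conditional on the past, as in the main theorem of \cite{neely10}, so the distribution of $y(t)$ may change from slot to slot. The examples use this freedom. The first has independent arrivals with a constant mean and a time-varying distribution. The second is time-invariant, with one extra queue and with random outcomes that are revealed after the action is chosen. Neither belongs to the narrower model of \cite[Section V]{neely10}, where an i.i.d.\ state is observed before each decision. Section \ref{sec:variations} explains why some such freedom is needed.

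\subsection{Prior sample path results}

The closest work is \cite{neely10}, which applies the strong law for martingale differences to a quadratic Lyapunov function. The journal version \cite{neely12} also treats algorithms built from subquadratic Lyapunov functions. Ribeiro \cite{ribeiro} proves almost sure near-optimality of a related stochastic dual method for strictly feasible problems. Wei, Yu and Neely \cite{wei} give high probability convergence times under a Slater condition with bounded increments. Work in \cite{simple} replaces the Slater condition by existence of a Lagrange multiplier, and bounds convergence time in expectation. Yu, Lee and Lee \cite{yll} obtain high probability bounds for constrained online optimization without a Slater condition, using bounded constraint functions and a regularized dual update. We know of no earlier moment threshold for (\ref{eq:intro-as}) that depends on the number of constraints.

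\subsection{Related techniques}

Pemantle and Rosenthal \cite{pr} use rare jumps of time-dependent size to show that negative drift and bounded second moments do not bound the mean of a scalar process. Our arrivals are of that kind. The geometric exponent that we use is the one behind the approximation of convex bodies by polytopes, due to Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}. Distance to a cone is a standard Lyapunov function in heavy traffic analysis \cite{ms}, and a truncated queue weight appears in the one-constraint analysis of \cite{wei}. Our positive result truncates the distance to a convex set at many levels at once. Its two tail estimates adapt classical arguments of Khas'minskii \cite{khas} and Hoffmann-J{\o}rgensen \cite{hj}, and we prove both.

\subsection{Paper Outline}

Section \ref{sec:model} gives the model, recalls the bound in expectation, and states the results. Section \ref{sec:example} constructs the examples. Section \ref{sec:positive} proves that the examples are best possible, both in the number of tight queues and in their moments. Three supporting lemmas are proved in the appendices.

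\section{The Drift-Plus-Penalty Model}\label{sec:model}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\one$ is the all-ones vector, and vector inequalities are entrywise. The initial state $Q(0)\geq0$ is deterministic. The histories $\Hist(t)$ form a filtration, and $(p(t),y(t))$ is $\Hist(t+1)$-measurable. Define:
\[ \tilde p(t)=\expect{p(t)|\Hist(t)},\qquad \tilde y(t)=\expect{y(t)|\Hist(t)}. \]
Let $\Gamma\subset\mathbb{R}^{1+K}$ be a compact convex set, representing the mean vectors $(p,y)$ that the controller can achieve in one slot. A point of $\Gamma$ is \emph{feasible} if $y\leq0$. We assume that a feasible point exists, and let $p^*$ be the least $p$ among feasible points. Queue $k$ is \emph{tight} if $y_k=0$ at every feasible point. By convexity, the Slater condition holds exactly when no queue is tight.

Fix a non-decreasing function $\psi:[0,\infty)\to[1,\infty)$. We consider the following assumptions, with finite constants $V>0$ and $B,C,D\geq0$.
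\begin{itemize}
\item The controller is a $C$-additive approximation of drift-plus-penalty. That is, for all $t$:
\begin{equation}\label{eq:alg}
(\tilde p(t),\tilde y(t))\in\Gamma,\qquad V\tilde p(t)+Q(t)\cdot\tilde y(t)\leq C+\min_{(p,y)\in\Gamma}[Vp+Q(t)\cdot y].
\end{equation}
\item For all $t$:
\begin{equation}\label{eq:mom}
\expect{\norm{y(t)}^2|\Hist(t)}\leq2B,\qquad\expect{\norm{y(t)}^2\psi(\norm{y(t)})|\Hist(t)}\leq D.
\end{equation}
\item The penalties have finite second moments and satisfy the variance condition of \cite{neely10}:
\begin{equation}\label{eq:pen}
\sum_{t=1}^\infty\expect{p(t)^2}/t^2<\infty.
\end{equation}
\end{itemize}
The network of \cite[Section V]{neely10} satisfies these assumptions with $\psi(x)=1+x^2$. There $Q(t)$ collects the actual and virtual queues, and $\Gamma$ is the closure of the set of means of stationary randomized policies.

\begin{thm}\label{thm:known} (Known Bounds \cite{sno,neely10}) If (\ref{eq:alg}) and (\ref{eq:mom}) hold with $\psi=1$, then the constraints (\ref{eq:p2}) hold with probability 1, and:
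\[ \limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\expect{p(\tau)}\leq p^*+\frac{B+C}{V}. \]
\end{thm}

We recall the argument. Comparing with an optimal feasible point in (\ref{eq:alg}) gives:
\begin{equation}\label{eq:basic}
V(\tilde p(t)-p^*)+Q(t)\cdot\tilde y(t)\leq C.
\end{equation}
So the conditional drift of $\frac12\norm{Q(t)}^2$ is at most $B+C-V(\tilde p(t)-p^*)$, and summing expectations gives the penalty bound. Theorem 3(b) of \cite{neely10} states that a quadratic drift bounded above, together with bounded second moments of queue changes, implies $Q_k(t)/t\to0$ with probability 1. This gives (\ref{eq:p2}), because $\sum_{\tau<t}y_k(\tau)\leq Q_k(t)$.

\subsection{Main Result of This Paper}

The question is when the penalty bound holds on sample paths:
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}p(\tau)\leq p^*+\frac{B+C}{V}\quad(w.p.1).
\end{equation}

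\begin{thm}\label{thm:main} (The Exact Threshold) Fix an integer $d\geq0$ and a non-decreasing $\psi\geq1$, and consider the condition:
\begin{equation}\label{eq:crit}
d\leq4,\qquad\mbox{or}\qquad d\geq5\ \mbox{ and }\ \sum_{j=1}^\infty\psi(2^j)^{-d/(d-4)}<\infty.
\end{equation}

(a) If (\ref{eq:crit}) fails, there is a system of $K=d$ queues, with $y(t)=a(t)-b(t)$, that has the following properties.
\begin{itemize}
\item The arrival vectors $a(t)\geq0$ are independent over slots and have mean $\one$. They are not identically distributed.
\item There are countably many actions. One has penalty $0$ and service vector $b=\one$. Each of the others has penalty $1$ and a fixed service vector $b\in[0,2]^d$. Thus $p^*=0$.
\item Conditions (\ref{eq:mom}) and (\ref{eq:pen}) hold under every policy, with the same $B$ and $D$.
\item For every $V>0$, $C\geq0$ and $Q(0)$, any policy that always chooses an action within $C$ of minimizing $Vp-Q(t)\cdot b$ satisfies (\ref{eq:alg}), and yet:
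\begin{equation}\label{eq:bad}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}p(\tau)=1\quad(w.p.1).
\end{equation}
\end{itemize}

(b) If (\ref{eq:crit}) holds, then (\ref{eq:goal}) holds for every system that satisfies (\ref{eq:alg})--(\ref{eq:pen}) and has at most $d$ tight queues.
\end{thm}

The system in part (a) does not depend on $V$. It therefore rules out every probability 1 bound whose gap vanishes as $V\to\infty$. It also has a Lagrange multiplier, namely zero, because $p\geq p^*$ throughout $\Gamma$. The next theorem removes its dependence on time.

\begin{thm}\label{thm:invariant} (A Time-Invariant Example) If (\ref{eq:crit}) fails, there is a system with $d+1$ queues, at most $d$ of them tight, and with bounded penalties and $p^*=0$, such that the following holds. Each action has a fixed distribution for $(p(t),y(t))$, from which the outcome is drawn after the action is chosen. Condition (\ref{eq:mom}) holds under every policy, with the same $B$ and $D$. For every $V\geq2$, the exact algorithm ($C=0$), started from $Q(0)=0$ and breaking ties by lowest index, satisfies (\ref{eq:bad}).
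\end{thm}

\subsection{Logarithmic Moments}

Taking $\psi(x)=\log^\gamma(e+x)$ with $\gamma\geq0$ in Theorem \ref{thm:main} gives the following.

\begin{cor} Consider systems that satisfy (\ref{eq:alg}) and (\ref{eq:pen}) and have at most $d$ tight queues. A uniform bound on
\[ \expect{\norm{y(t)}^2\log^\gamma(e+\norm{y(t)})\,|\,\Hist(t)} \]
guarantees (\ref{eq:goal}) if and only if $d\leq4$ or $\gamma>1-4/d$. The least exponent that works for every $d$ is $\gamma=1$.
\end{cor}

Here is the intuition for the number four. Suppose a large batch of arrivals puts the queue vector at distance $R$ from the origin, and at depth $\eta R$ inside a half-space where a costly action is preferred. If that action moves the queues slowly, the algorithm can use it for about $\eta^2R^2$ slots. This spoils the time average if the batch arrives within the first $\eta^2R^2$ slots, and the moment bound allows this with probability about $\eta^2/\psi(R)$. Each scale $R=2^j$ needs a new half-space, which cuts a cap of some depth $\eta_j$ from a convex set of directions of dimension $d-1$. The room for such cuts is limited by $\sum_j\eta_j^{d/2}<\infty$. Infinitely many failures need $\sum_j\eta_j^2/\psi(2^j)=\infty$. These two requirements are compatible exactly when (\ref{eq:crit}) fails.

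\section{The Counterexamples --- Proving Theorems \ref{thm:main}(a) and \ref{thm:invariant}}\label{sec:example}

In this section $d\geq5$ and the series in (\ref{eq:crit}) diverges. We group the scales $2^j$ into widely separated blocks. For $n\geq1$ define:
\[ J_n=\{8^n+1,\ldots,2\cdot8^n\},\qquad\psi_n=\psi\big(2^{3\cdot8^n}\big). \]

\begin{lem}\label{lem:param} There are positive integers $N_n$ and numbers $\theta_n,\pi_n\in(0,1]$ such that, with $\eta_n=N_n^{-2}$:
\begin{gather}
\sum_n\lceil8^n/N_n^{d-2}\rceil\,\eta_n<\infty,\label{eq:par1}\\
\theta_n\to0,\qquad\theta_n\eta_n\geq8^{-n-1},\label{eq:par2}\\
\pi_n\to0,\qquad\sum_n\pi_n=\infty,\qquad\pi_n\leq8^n\theta_n^2\eta_n^2/\psi_n.\label{eq:par3}
\end{gather}
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{Arrival and Service Directions}

The next lemma provides an arrival direction $u_j$ and a service direction $v_j$ for each scale. A backlog along $u_j$ makes $v_j$ attractive to the algorithm, and makes every earlier $v_i$ unattractive.

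\begin{lem}\label{lem:dir} There is a constant $G\geq1$, and there are vectors $u_j\geq0$ and $v_j$ in $\mathbb{R}^d$ of norm at most $G$, indexed by $j\in\bigcup_nJ_n$, such that for $j\in J_n$:
\begin{equation}\label{eq:dir}
v_j\cdot u_j=\eta_n/2,\qquad v_i\cdot u_j\leq-\eta_n/2\quad\forall i<j.
\end{equation}
\end{lem}
\begin{IEEEproof}
Split each $J_n$ into $\lceil8^n/N_n^{d-2}\rceil$ groups of consecutive indices, each of size at most $N_n^{d-2}$. Give the members $j$ of a group distinct points $x_j$ of the grid $\{1/N_n,2/N_n,\ldots,1\}^{d-2}$.

Now take all groups of all blocks in increasing order, and assign them adjacent intervals of $[0,\infty)$ starting at $0$. A group in $J_n$ gets an interval of length $2\eta_n$. Let $z_j$ be the midpoint of the interval of the group containing $j$. The $z_j$ are bounded by (\ref{eq:par1}). For $j\in J_n$ define:
\[ u_j=\big(1,\ z_j+\norm{x_j}^2,\ x_j\big),\qquad v_j=\big(z_j+\eta_n/2-\norm{x_j}^2,\ -1,\ 2x_j\big). \]
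These vectors are bounded, and $u_j\geq0$. For $i\in J_{n'}$, expanding the inner product gives:
\[ v_i\cdot u_j=\eta_{n'}/2-(z_j-z_i)-\norm{x_j-x_i}^2. \]
This equals $\eta_n/2$ when $i=j$. If $i<j$ are in the same group, then $z_i=z_j$ and $\norm{x_j-x_i}^2\geq\eta_n$. If $i<j$ are in different groups, then $z_j-z_i\geq\eta_{n'}+\eta_n$. Both cases give (\ref{eq:dir}).
\end{IEEEproof}

\subsection{The System}

For $j\in J_n$, let $T_j$ be the smallest power of two that is at least $\theta_n^2\eta_n^24^j$, and define:
\[ \beta_j=\frac{2^{-j}}{\theta_n\eta_n},\qquad\nu_j=\frac{\pi_n}{8^nT_j}. \]
Then $T_j\leq4^j$ and $\beta_j\geq2^{-j}$, and (\ref{eq:par3}) gives $\nu_j\leq4^{-j}/\psi_n$. Let $J=\bigcup_{n\geq n_0}J_n$. By (\ref{eq:par2}), we can fix $n_0$ so large that $2G\leq2^{8^{n_0}}$, that $\beta_j$ is decreasing on $J$ with $G\beta_j\leq1$, and that $T_j$ is strictly increasing on $J$ with $T_j\geq4$.

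\emph{Actions.} Action $0$ has penalty $0$ and service vector $\one$. Action $j\in J$ has penalty $1$ and service vector $\one+\beta_jv_j$. Up to a term that is the same for all actions, the algorithm minimizes the following \emph{score}:
\begin{equation}\label{eq:score}
0\ \mbox{ for action }0,\qquad V-\beta_jv_j\cdot Q(t)\ \mbox{ for action }j.
\end{equation}
The minimum is attained, since the score of action $j$ tends to $V>0$ as $j\to\infty$.

\emph{Arrivals.} An arrival vector of \emph{type} $j$ has the form:
\[ a(t)=\one+(\chi(t)-\nu_j)2^ju_j, \]
where $\chi(t)$ is Bernoulli with mean $\nu_j$, independent of the past. When $\chi(t)=1$ we say that a \emph{batch} $2^ju_j$ arrives. The mean of $a(t)$ is $\one$. We have $a(t)\geq0$ because:
\begin{equation}\label{eq:comp}
\norm{\nu_j2^ju_j}\leq G2^{-j}\leq G\beta_j\leq1.
\end{equation}
Arrivals have type $j$ on the slots of the window $I_j=\{T_j,\ldots,2T_j-1\}$. Outside all windows, $a(t)=\one$. The analysis will use only that the windows are deterministic disjoint intervals, arranged in increasing order, such that for some constant $\kappa$:
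\begin{equation}\label{eq:window}
|I_j|\geq T_j/\kappa,\qquad I_j\subset[T_j/\kappa,\ \kappa T_j].
\end{equation}

\emph{Checking the assumptions.} Let $\Gamma$ be the closed convex hull of $(0,0)$ and the points $(1,-\beta_jv_j)$. Then $p^*=0$, and a policy that comes within $C$ of the minimum score satisfies (\ref{eq:alg}). Without a batch, $\norm{y(t)}\leq2$ under every action. With a batch of type $j\in J_n$, we have $\norm{y(t)}\leq2G2^j\leq2^{3\cdot8^n}$. Since $\nu_j\leq4^{-j}/\psi_n$, condition (\ref{eq:mom}) holds with $D=2B=4\psi(2)+4G^2$. The penalties are bounded, so (\ref{eq:pen}) holds.

\subsection{Completing the Proof of Theorem \ref{thm:main}(a)}\label{sec:paths}

Let $E_n$ be the event that exactly one batch arrives during the windows $I_j$, $j\in J_n$. By (\ref{eq:window}), the expected number $\lambda_n$ of batches in these windows lies in $[\pi_n/\kappa,\kappa\pi_n]$. We have $Pr[E_n]\geq\lambda_n(1-\lambda_n)$, so $\sum_nPr[E_n]=\infty$ by (\ref{eq:par3}). The events $E_n$ are independent. Hence, with probability 1, infinitely many of them occur.

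Fix $V$, $C$ and $Q(0)$. Suppose $E_n$ occurs, with its batch on slot $\tau\in I_j$. The estimates below are deterministic, and they hold as $n\to\infty$ uniformly over $j\in J_n$ and $\tau\in I_j$. Define $\rho=\eta_n2^j/(4G)$. Then:
\begin{equation}\label{eq:sizes}
\tau\leq2\kappa\theta_n^2\eta_n^24^j,\qquad\rho\geq8^{-n-1}2^{8^n}/(4G).
\end{equation}

\emph{Step 1: The backlog is small before the batch.} A chosen action $i\neq0$ has score at most $C$. Hence $\norm{Q(t)-\beta_iv_i}^2\leq\norm{Q(t)}^2+2C+1$. Apart from batches, $a(t)-\one$ is non-positive and can only lower the backlog. So on every slot, $\norm{Q(t+1)}$ is at most $\sqrt{\norm{Q(t)}^2+2C+1}$ plus the norm of the batch on that slot, if there is one. By induction:
\[ \norm{Q(\tau)}\leq\norm{Q(0)}+\sqrt{(2C+1)\tau}+(\mbox{sum of the norms of all batches before slot }\tau). \]
The earlier batches belong to earlier blocks. Their norms sum to at most:
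\[ \sum_{i\leq2\cdot8^{n-1}}\kappa4^i\cdot G2^i\leq2\kappa G\,2^{(3/4)8^n}. \]
By (\ref{eq:sizes}) and $\theta_n\to0$, it follows that $\norm{Q(\tau)}=o(\rho)$. Taking positive parts cannot increase the distance to the non-negative vector $2^ju_j$. So for large $n$:
\begin{equation}\label{eq:land}
\norm{Q(\tau+1)-2^ju_j}\leq\norm{Q(\tau)}+2\leq\rho/2.
\end{equation}

\emph{Step 2: Near $2^ju_j$, only slow and costly actions are chosen.} Suppose $\norm{Q(t)-2^ju_j}\leq\rho$. By (\ref{eq:dir}):
\[ v_j\cdot Q(t)\geq\eta_n2^j/4,\qquad v_i\cdot Q(t)<0\quad\forall i<j. \]
Action $0$ and all actions $i<j$ have non-negative scores. Action $j$ has score at most $V-1/(4\theta_n)$, which is less than $-C$ for large $n$. The policy must therefore choose an action $i\geq j$. This action has penalty $1$, and $\norm{\beta_iv_i}\leq G\beta_j$.

\emph{Step 3: The backlog stays there for much longer than $\tau$ slots.} Define:
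\[ H=\left\lfloor\frac{\rho}{4G\beta_j}\right\rfloor=\left\lfloor\frac{\theta_n\eta_n^24^j}{16G^2}\right\rfloor. \]
We have $\tau+H\leq(\kappa+1)4^{2\cdot8^n}$. The windows of block $n+1$ start no earlier than $8^{-2n-4}4^{8^{n+1}}/\kappa$, which is larger for large $n$. So no batch arrives on slots $\tau+1,\ldots,\tau+H$. On these slots the arrivals either equal $\one$ or have a type $i\geq j$. By (\ref{eq:comp}) and Step 2, the queue vector moves by at most $2G\beta_j$ per slot while it is within $\rho$ of $2^ju_j$. By (\ref{eq:land}) and induction, it is within $\rho$ of $2^ju_j$ on all $H$ slots. Each of them has penalty $1$.

The time average penalty over the first $\tau+1+H$ slots is therefore at least $H/(\tau+1+H)$. By (\ref{eq:sizes}), $H/(\tau+1)$ is at least a constant multiple of $1/\theta_n$ for large $n$, and so it tends to infinity. Since $p(t)\leq1$, this proves (\ref{eq:bad}). \hfill$\blacksquare$

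\subsection{Proof of Theorem \ref{thm:invariant}}

We add a queue $Z(t)$ that acts as a clock. An action is now a pair: a service action as above, and a \emph{mode} $m\in\{0,1,2,\ldots,\infty\}$. The mode sets the net input to $Z(t)$ and adds a term to the penalty:
\[
\begin{array}{c|c|c}
\mbox{mode}&\mbox{net input to }Z&\mbox{added penalty}\\\hline
0&-1&2\\
1\leq m<\infty&4^{-m}&-4^{-m}+\frac67\,8^{-m}\\
\infty&0&0
\end{array}
\]
If $2^m=T_j$ for some $j\in J$, then mode $m$ makes the arrivals to the first $d$ queues have type $j$. In all other modes those arrivals equal $\one$. This description does not refer to $t$ or $V$. The new coordinate of $y(t)$ is bounded by $1$, and we still have $\norm{y(t)}\leq2G2^j$ on a slot with a batch of type $j$. So (\ref{eq:mom}) holds with $D=2B=9\psi(3)+4G^2$.

Service action $0$ with mode $0$ is feasible, so the new queue is not tight. For every action, the penalty plus the net input to $Z$ is non-negative, so $p^*\geq0$. Service action $0$ with mode $\infty$ shows that $p^*=0$.

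The mean arrivals do not depend on the mode. The algorithm therefore chooses the service action by (\ref{eq:score}) and chooses the mode separately. Write $g=V-Z(t)$, which starts at $V$. A mode $1\leq m<\infty$ has score $s_m=-g4^{-m}+\frac67V8^{-m}$. While $g>0$, some $s_m$ is negative, so modes $0$ and $\infty$ are not used. Moreover:
\[ s_{m+1}-s_m=\tfrac34\,4^{-m}(g-V2^{-m}). \]
Thus mode $m$ is used only when $V2^{-m}\leq g\leq V2^{1-m}$. Each use lowers $g$ by $4^{-m}$, which is at most $\frac14V2^{-m}$ because $V\geq2$.

It follows that $g$ stays positive, and that modes $1,2,3,\ldots$ are used in order on deterministic intervals of slots. When mode $m$ is first used, $g\geq\frac32V2^{-m}$. So mode $m$ lasts between $V2^{m-1}$ and $2V2^m$ slots. For $m\geq2$ its interval lies in $[V2^{m-2},4V2^m]$. The slots with type $j$ arrivals therefore satisfy (\ref{eq:window}) with $\kappa=4V$, and Section \ref{sec:paths} applies to the first $d$ queues. The added penalty tends to $0$, so (\ref{eq:bad}) holds. \hfill$\blacksquare$

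\section{The Matching Bound --- Proving Theorem \ref{thm:main}(b)}\label{sec:positive}

Assume (\ref{eq:alg})--(\ref{eq:pen}), with at most $d$ tight queues. The plan is to replace the quadratic Lyapunov function on the ball of radius $2^j$ by a function that has almost the same drift bound and is much smaller than $4^j$.

Let $p_{min}$ and $p_{max}$ be the extreme values of $p$ on $\Gamma$, and define:
\[ M=1+V(p_{max}-p_{min}),\qquad\Lambda=2(B+C+M+1),\qquad h(q)=\max_{(p,y)\in\Gamma}(-q\cdot y). \]
The function $h$ is convex, Lipschitz and positively homogeneous. Feasibility gives $h(q)\geq0$ for $q\geq0$. Comparing in (\ref{eq:alg}) with a point that attains $h(Q(t))$ gives:
\begin{equation}\label{eq:hdrift}
Q(t)\cdot\tilde y(t)\leq C+M-h(Q(t)).
\end{equation}

Let $S\subset[0,\infty)^K$ be nonempty, closed and convex. Define $\Phi_S(q)=\frac12\dist(q,S)^2$, and let $\mu(t)$ be the point of $S$ nearest to $Q(t)$. Since $\mu(t)\geq0$, we have $\dist(Q(t+1),S)\leq\norm{Q(t)+y(t)-\mu(t)}$. Squaring and taking conditional expectations gives:
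\begin{equation}\label{eq:dist}
\expect{\Phi_S(Q(t+1))-\Phi_S(Q(t))|\Hist(t)}\leq B+(Q(t)-\mu(t))\cdot\tilde y(t).
\end{equation}

\subsection{Bounded Lyapunov Functions}

Fix $\delta\in(0,1]$. For the rest of this section, let $S=\{q\geq0:h(q)\leq\delta\}$ and $\Phi=\Phi_S$. For integers $j\geq0$ and $i\geq1$ define:
\begin{eqnarray*}
A_{j,i}&=&\max\{\dist(q,S):\ q\geq0,\ \norm{q}\leq2^j,\ h(q)\leq2^i\Lambda\},\\
W_j(q)&=&\sum_{i=1}^\infty2^{-i}\min\big[\Phi(q),\tfrac12A_{j,i}^2\big].
\end{eqnarray*}
Define the \emph{excess} on slot $t$ by:
\[ x(t)=V(\tilde p(t)-p^*)-B-C-\delta. \]
It is $\Hist(t)$-measurable and satisfies $x(t)\leq M$.

\begin{lem}\label{lem:W} Whenever $\norm{Q(t)}\leq2^j$:
\[ \expect{W_j(Q(t+1))-W_j(Q(t))|\Hist(t)}\leq-x(t). \]
\end{lem}
\begin{IEEEproof}
For real numbers $f,f',c$ we have $\min[f',c]-\min[f,c]\leq1\{f\leq c\}(f'-f)$. Also, $-\mu(t)\cdot\tilde y(t)\leq h(\mu(t))\leq\delta$. So by (\ref{eq:dist}), the drift of $W_j$ is at most:
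\[ \phi(t)\,[B+\delta+Q(t)\cdot\tilde y(t)],\qquad\mbox{where }\phi(t)=\sum_{i\geq1}2^{-i}1\{\Phi(Q(t))\leq\tfrac12A_{j,i}^2\}. \]
The $i$th indicator equals $1$ whenever $h(Q(t))\leq2^i\Lambda$.

If $h(Q(t))\leq2\Lambda$, then $\phi(t)=1$, and the claim follows from (\ref{eq:basic}). Otherwise, choose $i$ with $2^{i-1}\Lambda<h(Q(t))\leq2^i\Lambda$. Then $\phi(t)\geq2^{1-i}>\Lambda/h(Q(t))$. By (\ref{eq:hdrift}), the bracket is at most $-h(Q(t))/2$. So the drift is at most $-\Lambda/2\leq-M\leq-x(t)$.
\end{IEEEproof}

The number of tight queues enters through the size of $W_j$.

\begin{lem}\label{lem:size} Let $s=\max[1,d/4]$. There are constants $w_j=\epsilon_j4^j>0$ such that:
\[ 0\leq W_j\leq w_j,\qquad w_{j+1}\geq2w_j,\qquad\sum_{j\geq0}\epsilon_j^{\,s}<\infty. \]
\end{lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\subsection{Two Tail Bounds}

Fix $j_0\geq0$ with $\norm{Q(0)}\leq2^{j_0-1}$. Define $\sigma_{j_0}=0$, and for $j>j_0$ define:
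\[ \sigma_j=\inf\{t:\norm{Q(t)}>2^{j-1}\}. \]
Call the slots $\sigma_j\leq t<\sigma_{j+1}$ \emph{stage} $j$. A stage may be empty or infinite. During stage $j$ we have $\norm{Q(t)}\leq2^j$. Define $Y(t)=\sum_{\tau<t}(x(\tau)-\delta)$. On the event $\{\sigma_j<\infty\}$ define:
\[ U_j=\sup\{Y(t)-Y(\sigma_j):\ \sigma_j\leq t\leq\sigma_{j+1},\ t<\infty\}. \]
The first bound says that a stage rarely accumulates much more excess than $w_j$.

\begin{lem}\label{lem:stage} On $\{\sigma_j<\infty\}$, for every $\Hist(\sigma_j)$-measurable $u\geq0$:
\[ Pr[U_j>u\,|\,\Hist(\sigma_j)]\leq2\exp\left(-\frac{\delta u}{Mw_j}\right). \]
\end{lem}
\begin{IEEEproof}
Let $\lambda=\delta/(Mw_j)$, and for $t\geq\sigma_j$ define:
\[ X(t)=e^{\lambda(Y(t)-Y(\sigma_j))}\big(1+\lambda W_j(Q(t))\big). \]
For $t$ in stage $j$, write $W=W_j(Q(t))$. Lemma \ref{lem:W} and the inequality $1-z\leq e^{-z}$ give:
\begin{eqnarray*}
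\expect{X(t+1)|\Hist(t)}&\leq&X(t)\,e^{\lambda(x(t)-\delta)}\left(1-\frac{\lambda x(t)}{1+\lambda W}\right)\\
&\leq&X(t)\exp\left(\lambda\left[\frac{x(t)\lambda W}{1+\lambda W}-\delta\right]\right)\ \leq\ X(t).
\end{eqnarray*}
The last step uses $x(t)\lambda W/(1+\lambda W)\leq M\lambda w_j=\delta$. So $X(t)$, stopped at $\sigma_{j+1}$, is a non-negative supermartingale with $X(\sigma_j)\leq2$. If $U_j>u$, this supermartingale exceeds $e^{\lambda u}$. The maximal inequality proves the lemma.
\end{IEEEproof}

The second bound says that a stage rarely starts early.

\begin{lem}\label{lem:escape} Fix an integer $m\geq1$. For $j>j_0$ and $T>0$, with $\rho_j=2^{j-3}/m$:
\begin{equation}\label{eq:escape}
Pr[\sigma_j\leq T]\leq T\sup_tPr[\norm{y(t)}>\rho_j]+\left(\frac{\Lambda T}{\rho_j^2}\right)^m.
\end{equation}
\end{lem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\subsection{Completing the Proof of Theorem \ref{thm:main}(b)}

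Take $m=\lceil s\rceil$ and define:
\[ \zeta_j=\frac{\epsilon_j}{\psi(\rho_j)}+\epsilon_j^m. \]
We claim that $\sum_j\zeta_j<\infty$. For $d\leq4$, this follows from $\sum_j\epsilon_j<\infty$. For $d\geq5$, the terms $\epsilon_j^m$ are summable by Lemma \ref{lem:size}, and H\"older's inequality gives:
\[ \sum_j\frac{\epsilon_j}{\psi(\rho_j)}\leq\Big(\sum_j\epsilon_j^{d/4}\Big)^{4/d}\Big(\sum_j\psi(\rho_j)^{-d/(d-4)}\Big)^{1-4/d}. \]
The right side is finite by (\ref{eq:crit}), because $\rho_j\geq2^{j-3-m}$.

By (\ref{eq:mom}), $Pr[\norm{y(t)}>\rho_j]\leq D/(\rho_j^2\psi(\rho_j))$. So Lemma \ref{lem:escape} provides a constant $c$ such that:
\begin{equation}\label{eq:early}
Pr[\sigma_j\leq nw_j]\leq c\,n^m\zeta_j\qquad\forall n\in\{1,2,\ldots\},\ \forall j>j_0.
\end{equation}
The Borel--Cantelli lemma, applied for each $n$, gives:
\begin{equation}\label{eq:as1}
w_j/\sigma_j\to0\quad(w.p.1).
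\end{equation}
Next, apply Lemma \ref{lem:stage} with $u=\sqrt{w_j\sigma_j}$, and split according to the value $n=\lceil\sigma_j/w_j\rceil$. By (\ref{eq:early}):
\[ Pr\big[\sigma_j<\infty,\ U_j>\sqrt{w_j\sigma_j}\big]\leq2c\,\zeta_j\sum_{n=1}^\infty n^me^{-(\delta/M)\sqrt{n-1}}. \]
This is summable in $j$. Thus, with probability 1, we have $U_j\leq\sqrt{w_j\sigma_j}$ for all but finitely many $j$ with $\sigma_j<\infty$. Each such $U_j$ is finite by Lemma \ref{lem:stage}.

Fix a sample path with these properties, and let $\ell=\ell(t)$ be the stage containing slot $t$. Then $Y(t)\leq\sum_{j=j_0}^{\ell}U_j$. If $\ell(t)$ is bounded, then $Y(t)$ is bounded above. Otherwise $\ell(t)\to\infty$. Using $w_{j+1}\geq2w_j$, $\sigma_\ell\leq t$ and (\ref{eq:as1}), we get:
\[ Y(t)\leq O(1)+\sqrt{\sigma_\ell}\sum_{j\leq\ell}\sqrt{w_j}\leq O(1)+4t\sqrt{w_\ell/\sigma_\ell}=o(t). \]
In both cases $\limsup_tY(t)/t\leq0$. By the definition of $Y(t)$, this says:
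\[ \limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\tilde p(\tau)\leq p^*+\frac{B+C+2\delta}{V}\quad(w.p.1). \]
Finally, we use the strong law for martingale differences \cite{williams}: if such a sequence has finite variances and $\sum_t\mathrm{Var}(\xi(t))/t^2<\infty$, then the time average of its terms $\xi(t)$ tends to $0$ with probability 1. By (\ref{eq:pen}), this applies to $\xi(t)=p(t)-\tilde p(t)$. So $\tilde p$ can be replaced by $p$ above. Letting $\delta\to0$ along a sequence proves (\ref{eq:goal}). \hfill$\blacksquare$

\subsection{Variations on Theorem \ref{thm:main}}\label{sec:variations}

The same proof shows that two features of the example cannot be removed, however many queues are used.

\emph{The action set must be infinite.} With finitely many service vectors, $\Gamma$ is a polytope. Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $\{q\geq0:h(q)\leq0\}\subset S$, it gives $A_{j,i}\leq\min[2^j,c2^i]$. Step 3 of Appendix B then gives Lemma \ref{lem:size} with $s=1$, so (\ref{eq:goal}) holds.

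\emph{The arrival distribution must vary.} With identically distributed arrivals of finite variance and bounded service, there is one square integrable variable $R$ with $Pr[\norm{y(t)}>\rho]\leq Pr[R>\rho]$ for all $t$ and $\rho$. Then (\ref{eq:escape}) gives (\ref{eq:early}) with $\zeta_j=\epsilon_j4^jPr[R>\rho_j]+\epsilon_j^m$. This sequence is summable, so again (\ref{eq:goal}) holds.

\section{Conclusions}

For systems with a fixed compact convex set of one-slot means, we have found exactly which conditional moment bounds of the form (\ref{eq:mom}) turn the expected penalty guarantee of drift-plus-penalty into a probability 1 guarantee. Second moments suffice when at most four constraints lack slack. With $d\geq5$ such constraints, a logarithmic factor with exponent above $1-4/d$ suffices, and exponent $1-4/d$ does not. When the moment condition is too weak, the time average can return arbitrarily close to the worst penalty infinitely often, for every $V$, while its expectation stays within $O(1/V)$ of optimal. These results concern the penalty. They make no claim about average backlog, which can be infinite when a queue is tight.

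\section*{Appendix A --- Proof of Lemma \ref{lem:param}}

Let $r=d/(d-4)$. Because $\psi$ is non-decreasing, the terms $\psi(2^j)^{-r}$ with $3\cdot8^n\leq j<3\cdot8^{n+1}$ sum to at most $21\cdot8^n\psi_n^{-r}$. Hence $\sum_n8^n\psi_n^{-r}=\infty$. Define:
\[ f_n=\min[1,8^n\psi_n^{-r}],\qquad F_n=1+f_1+\cdots+f_n. \]
Then $F_n\to\infty$ and $F_n\leq n+1$. By the Abel--Dini theorem, $\sum_nf_n/F_n^{\,a}$ diverges for $a=1$ and converges for $a>1$. Define:
\[ g_n=f_nF_n^{-9/8}+2^{-n},\qquad N_n=\lceil(8^n/g_n)^{1/d}\rceil,\qquad\theta_n=F_n^{-1/20},\qquad\pi_n=\frac{f_n}{16F_n}. \]
We have $\sum_ng_n<\infty$ and $2^{-n}\leq g_n\leq2$. The $n$th term of (\ref{eq:par1}) is at most:
\[ 8^nN_n^{-d}+N_n^{-2}\leq g_n+(2/8^n)^{2/d}, \]
which is summable. Next, $N_n\leq2(8^n/g_n)^{1/d}\leq2^{n+1}$ and $\theta_n\geq2^{-n-1}$. Together with $F_n\to\infty$, these give (\ref{eq:par2}).

The first two statements of (\ref{eq:par3}) follow from the properties of $F_n$. For the third, use $\eta_n^2\geq\frac1{16}(g_n/8^n)^{4/d}$ and $1/\psi_n\geq(f_n/8^n)^{1-4/d}$. Since $d\geq5$:
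\[ \frac{8^n\eta_n^2}{\psi_n}\geq\frac{g_n^{4/d}f_n^{1-4/d}}{16}\geq\frac{f_nF_n^{-9/(2d)}}{16}\geq\frac{f_nF_n^{-9/10}}{16}. \]
Multiplying by $\theta_n^2=F_n^{-1/10}$ completes the proof. \hfill$\blacksquare$

\section*{Appendix B --- Proof of Lemma \ref{lem:size}}

We first bound how fast a nested family of convex sets can shrink.

\begin{lem}\label{lem:nested} Let $P_l\supseteq P_{l+1}$, $l\in\mathbb{Z}$, be nonempty compact convex subsets of a set of diameter at most $2$ in $\mathbb{R}^n$. Define $r_l=\max_{u\in P_l}\dist(u,P_{l+1})$. Then $\sum_lr_l^{(n+1)/2}<\infty$.
\end{lem}
\begin{IEEEproof}
The case $n=0$ is trivial. Let $P_l^+$ be the set of points within distance $2$ of $P_l$. Suppose $r_l>0$. Let $u\in P_l$ attain $r_l$, let $v$ be its nearest point in $P_{l+1}$, and let $e=(u-v)/r_l$. By convexity, $(z-v)\cdot e\leq0$ on $P_{l+1}$. Hence $(z-u)\cdot e\leq2-r_l$ on $P_{l+1}^+$. Therefore $P_l^+\setminus P_{l+1}^+$ contains the cap:
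\[ \{z:\ \norm{z-u}\leq2,\ (z-u)\cdot e>2-r_l\}. \]
This cap has height $r_l$ and base radius $\sqrt{4r_l-r_l^2}\geq\sqrt{r_l}$. Comparing with the inscribed cone, its volume is at least a constant times $r_l^{(n+1)/2}$. The sets $P_l^+\setminus P_{l+1}^+$ are disjoint and lie in a bounded set, so their volumes have a finite sum.
\end{IEEEproof}

We now prove Lemma \ref{lem:size}. Constants below do not depend on $i$ or $j$.

\emph{Step 1: Removing the queues with slack.} Averaging finitely many feasible points gives one feasible point with $y_k<0$ for every queue $k$ that is not tight. For $q\geq0$, write $q=q'+q''$, where $q'$ is supported on the tight queues and $q''$ on the others. Using this feasible point in the definition of $h$, and then the Lipschitz property of $h$, gives a constant $c$ with:
\begin{equation}\label{eq:split}
\norm{q''}\leq c\,h(q),\qquad h(q')\leq c\,h(q).
\end{equation}
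If $q$ belongs to the set that defines $A_{j,i}$, then:
\begin{equation}\label{eq:split2}
\dist(q,S)\leq\min[2^j,c\Lambda2^i]+\dist(q',S).
\end{equation}
If no queue is tight, the last term is zero. In that case (\ref{eq:A}) below holds with all $r_l=0$, and we go to Step 3.

\emph{Step 2: The tight queues.} Suppose some queue is tight. Then the convex set $\{y:(p,y)\in\Gamma\}$ misses the open negative orthant. A separating hyperplane gives a nonzero $u\geq0$ with $h(u)=0$. By (\ref{eq:split}), $u$ is supported on the tight queues. Let $\Sigma$ be the simplex of non-negative vectors that are supported on the tight queues and whose entries sum to $1$. Then the sets
\[ P_l=\{u\in\Sigma:h(u)\leq2^{-l}\},\qquad l\in\mathbb{Z}, \]
are nonempty, compact, convex and nested. Define $r_l$ as in Lemma \ref{lem:nested}. The dimension of $\Sigma$ is at most $d-1$, and $2s\geq d/2$. So that lemma gives $\sum_lr_l^{2s}<\infty$.

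Take $q$ as in (\ref{eq:split2}) with $q'\neq0$. Let $a$ be the sum of the entries of $q'$, and let $n$ be the integer with $2^{n-1}<a\leq2^n$. For a large enough integer constant $c_0$ we have:
\[ n\leq j+c_0,\qquad q'/a\in P_{n-i-c_0},\qquad aP_{n+c_0}\subset S. \]
These follow, in order, from $a\leq\sqrt K2^j$, from $h(q')\leq c\Lambda2^i$, and from $2^{-c_0}\leq\delta$. Moving from each set $P_l$ to the next, we get:
\[ \dist(q',S)\leq2^n\sum_{l=n-i-c_0}^{n+c_0}r_l. \]
Write $n=j+c_0-m$, and bound the right side by its sum over all $m\geq0$. With (\ref{eq:split2}), this gives:
\begin{equation}\label{eq:A}
2^{-j}A_{j,i}\leq\min[1,c\Lambda2^{i-j}]+\sum_{m=0}^\infty2^{c_0-m}\sum_{l=-i}^{2c_0}r_{j-m+l}.
\end{equation}

\emph{Step 3: Summing over scales.} Regard both sides of (\ref{eq:A}) as sequences in $j\geq0$. The first term on the right has sum $O(i)$, and hence $\ell^{2s}$ norm $O(i)$. The second is a combination of shifts of $(r_l)$ with total weight $O(i)$. So $(2^{-j}A_{j,i})_j$ has $\ell^{2s}$ norm $O(i)$. Define:
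\[ e_j=\sum_{i=1}^\infty2^{-i}(2^{-j}A_{j,i})^2. \]
Then $W_j\leq4^je_j$. By the triangle inequality in $\ell^s$, the sequence $(e_j)$ has norm at most $\sum_i2^{-i}O(i^2)<\infty$. Finally, define:
\[ \epsilon_j=2^{-j}+\sum_{l=0}^j2^{l-j}e_l. \]
This sequence is positive and is also in $\ell^s$. It satisfies $\epsilon_j\geq e_j$ and $\epsilon_{j+1}\geq\epsilon_j/2$. Thus $w_j=\epsilon_j4^j$ has the required properties. \hfill$\blacksquare$

\section*{Appendix C --- Proof of Lemma \ref{lem:escape}}

We may assume $T$ is an integer. Write $\rho=\rho_j$, and define $R_l=2^{j-2}+2l\rho$ for $0\leq l\leq m$. Then $\norm{Q(0)}\leq R_0$ and $R_m=2^{j-1}$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first slot with $\norm{Q(t)}>R_l+\rho$. Let $F_l$ be the event that $\tau_i\leq T$ and $\norm{Q(\tau_i)}\leq R_i$ for all $i\leq l$. The event $F_0$ always holds.

Fix $l<m$, and apply (\ref{eq:dist}) to the set $\{q\geq0:\norm{q}\leq R_l\}$. For this set, $Q(t)-\mu(t)$ is $Q(t)$ multiplied by a number in $[0,1]$. By (\ref{eq:hdrift}), the process
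\[ \tfrac12\max[\norm{Q(t)}-R_l,0]^2 \]
has conditional drift at most $B+C+M\leq\Lambda/2$. On $F_l$, this process is $0$ at time $\tau_l$, and it exceeds $\rho^2/2$ at time $\tau_{l+1}$ if that time is finite. Optional stopping at $\min[\tau_{l+1},T]$ gives:
\[ Pr[\tau_{l+1}\leq T\,|\,\Hist(\tau_l)]\leq\Lambda T/\rho^2\qquad\mbox{on }F_l. \]
Hence $Pr[F_m]\leq(\Lambda T/\rho^2)^m$.

Now suppose that $\sigma_j\leq T$ and that $\norm{y(t)}\leq\rho$ for all $t<T$. Then each level $R_l+\rho$ with $l<m$ is crossed by time $T$, and it is overshot by at most $\rho$. So $F_m$ occurs. A union bound over the $T$ slots proves (\ref{eq:escape}). \hfill$\blacksquare$

\end{document}
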